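# Polynomial-Time Learning of Deep and Wide ReLU Kronecker Networks with Separated Filters under Gaussian Design

Claude

*Autonomous unpublished manuscript*

## Abstract

The nonlinear Deep Kronecker Network of Feng and Yang is a sum of $R$ deep convolutional channels, all reading the same image of $D$ pixels. We prove that its ReLU version, with normalized filters, can be learned from noisy regression data with independent Gaussian pixels. Time and sample size are polynomial in $D$, $R$ and the inverse accuracy, at every depth. The structural assumptions concern only the first two layers: i) their filters have bounded size, ii) no two first-layer filters are parallel, and iii) each second-layer filter has two nonzero entries, the last two with inverse-polynomial margins. The width may far exceed the filter size. The algorithm returns at most $2R$ channels, which include an accurate copy of every true channel of non-negligible variance, filter by filter. Without assumption ii), correlational query algorithms need $D^{\Omega(\log R)}$ queries or inverse precision, for widths between $(\log_2 D)^3$ and a small power of $D$. Our polynomial has a large degree, so the result concerns tractability rather than small samples.

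## 1. Introduction

A regression model for medical images should be flexible, interpretable and reliably computable. With this in mind, Feng & Yang (2024) introduced the Deep Kronecker Network (DKN), whose coefficient is a sum of $R$ Kronecker products of $L$ small factors. They rewrote it as $R$ parallel channels of non-overlapping convolutions and inserted activations to obtain a nonlinear version. Their convergence theory treats one linear channel, and they left the optimization of the nonlinear model for future work.

That model is difficult in two ways. First, the recommended architecture is the deepest one, with $L$ of order $\log D$. At accuracy $1/D$, a grid search over the filters takes time $D^{\Theta(\log D)}$, and so does a layerwise method that loses a power of $D$ at each layer. Second, the filters have only four or eight entries. In a wide network they are therefore linearly dependent, and the channels can cancel one another.

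Earlier guarantees address one difficulty at a time. For one hidden layer, Brutzkus & Globerson (2017) treated a single filter and Zhong et al. (2017) several linearly independent filters. Zheng (2026) and Diakonikolas et al. (2026) obtained polynomial time at any width for positive combinations of ReLUs. For deep networks, the closest work is Oymak & Soltanolkotabi (2018). They treat one channel with smooth activations, using a rank-one tensor approximation that is not shown to be efficiently computable. Their error includes a bias term that is small for large filters. Bruna (2026) gave an efficient spectral estimator for a related model with one direction per layer. Chen et al. (2020) learn general ReLU networks in time exponential in the number of units. For fully connected networks, Daniely et al. (2023) proved conditional hardness at depth three, even with Gaussian inputs and randomly perturbed weights.

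We give an algorithm that i) handles unbounded depth and width together in polynomial time, ii) needs no nondegeneracy assumption above the second layer, and iii) recovers the filters. It assumes Gaussian design, the identity link, and Condition 1 on the first two layers. We know of no earlier result with these three properties.

The main idea is to turn each observation into an observation from a single channel, by weighting it with a kernel that responds to the kink of one first-layer filter. Kinks have been used to extract networks from chosen queries (Rolnick & Kording, 2020; Carlini et al., 2020), whereas we have only random, noisy examples. An isolated channel is fitted from the bottom up, in the tradition of work on read-once formulas (Schapire, 1994; Malach & Shalev-Shwartz, 2019). That fit is a tool here; the contribution is the separation and recovery of arbitrarily many channels.

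## 2. Nonlinear Deep Kronecker Network

Let $L\ge3$, let the filters of layer $l$ have $m_l\ge2$ entries, and let $D=\prod_l m_l$. After the reshaping in Feng & Yang (2024, §4), a pixel of a matrix or tensor image is a string $e=(e_1,\dots,e_L)$ with $e_l\in[m_l]$. A *node* of level $l$ is a suffix $v=(e_{l+1},\dots,e_L)$, with children $(j,v)$, $j\in[m_l]$. Pixels have level 0 and the root has level $L$. The pixels below a node of level 1 form a *patch*, and those below a node of level 2 form a *block*.

A *channel* with filters $b_l\in\mathbb R^{m_l}$ starts from $z_e=u_e=X_e$ and computes, at level $l$,

$$z_v=\sum_{j}b_{l,j}u_{(j,v)},\qquad u_v=(z_v)_+=\max(z_v,0).$$

Its value is $z_{\rm root}$. Let $f_r$ be the channel with filters $b_1^r,\dots,b_L^r$, and write $a_r=b_1^r$. We observe independent copies of $(X,y)$ with

$$X\sim N(0,I_D),\qquad E(y\mid X)=f(X)=\sum_{r=1}^Rf_r(X),\qquad \operatorname{var}(y\mid X)\le1. \tag{1}$$

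This is model (5) of Feng & Yang with ReLU activation and identity link. Throughout, we normalize

$$\|b_l^r\|=1\quad(l<L),\qquad \|b_L^r\|\le1. \tag{2}$$

By positive homogeneity, any network can be put in this form after rescaling $y$.

## 3. Nonlinear DKN and single-channel regression

Suppose $m_1,m_2\le m$, and fix $\Delta\in(0,1)$. A *candidate* is a pair of unit vectors $(a,b)\in\mathbb R^{m_1}\times\mathbb R^{m_2}$ such that the largest entry $b_p$ of $b$ is positive and $|b_q|\ge\Delta/2$ for some $q\ne p$. For a block $x$ with patches $x_1,\dots,x_{m_2}$, put

$$s_j=\langle a,x_j\rangle,\qquad U(x)=\Big\{\sum_jb_j(s_j)_+\Big\}_+.$$

Let $\gamma$ be the standard normal density. Take $T\ge1$ and $\eta\in(0,1]$, and let $\kappa(s)=(1-s^2/\eta^2)_+^2$. For $t\ge0$ define

$$K_t(x)=\frac{b_p}{b_q}\,\frac{\kappa''(s_q)}{\gamma(s_q)}\,\frac{1\{0<s_p<\min(t/b_p,T)\}}{\gamma(s_p)}\prod_{j\ne p,q}2\cdot1\{s_j<0\}. \tag{3}$$

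It is bounded by $K_*=2^{m+4}/\{\Delta\eta^2\gamma(1)\gamma(T)\}$.

The factor in $s_q$ measures a change of slope across the hyperplane $s_q=0$, to which other first-layer directions contribute little. The factor in $s_p$ uses a neighbouring patch to integrate that slope from $0$ to $t$.

Let $X_1,\dots,X_N$ be the blocks of $X$, where $N=D/(m_1m_2)$. Draw $i$ uniformly from $[N]$, and draw independent Gaussian blocks $X_0',\dots,X_N'$. Replace $(X,y)$ by

$$
\begin{aligned}
V&=\big(U(X_1),\dots,U(X_{i-1}),U(X_i'),\dots,U(X_N')\big),\\
Y&=Ny\,\{K_{V_i}(X_i)-K_{U(X_0')}(X_i)\}.
\end{aligned}\tag{4}
$$

Let $F_r:\mathbb R^N\to\mathbb R$ be the map computed by layers $3,\dots,L$ of channel $r$. For unit vectors, write $\sin(a,a')=(1-\langle a,a'\rangle^2)^{1/2}$.

**Theorem 1.** *Assume (1) and (2), and let $(a,b)$ be a candidate. The coordinates of $V$ are independent copies of $U(X_1)$. For $s>0$ put*

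$$\zeta=N\{4\eta+8RT\eta/(\Delta s)+2me^{-T^2/(2m^2)}\}.$$

1. *If $\sin(a,a_r)\ge s$ for all $r$, then $E|E(Y\mid V)|\le\zeta$.*
2. *If $\|a-a_r\|+\|b-b_2^r\|\le\rho$ and $\sin(a,a_{r'})\ge s$ for all $r'\ne r$, then*

$$E\big|E(Y\mid V)-F_r(V)+EF_r(V)\big|\le\zeta+2NK_*\rho\sqrt D.$$

No linear independence is used, and the interference from the other channels grows only linearly with $R$.

## 4. Nonlinear DKN and the Kronecker coefficient

Consider one channel. Fix a node $v$ and all pixels outside it, and regard $z_v=t$ as a free variable. Let $w_v$ be the product of the filter entries on the path from $v$ to the root. Let $I_v$ be the set of $t$ for which every ReLU on this path has positive input, including the ReLU at $v$ if there is one. For the root, $w_v=1$ and $I_v=\mathbb R$.

**Lemma 1.** *The set $I_v$ is an open interval, possibly empty or unbounded. The channel equals a constant plus $w_v\Pi_{I_v}(t)$, where $\Pi_I$ is the projection onto the closure of $I$ and $\Pi_\emptyset=0$.*

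For a pixel, $w_e$ is the entry $C_e=\prod_lb_{l,e_l}$ of the Kronecker coefficient. The derivative of the channel in $X_e$ is therefore $C_e1\{X_e\in I_e\}$ almost surely. Its first two moments are

$$\mu_e=C_eP(X_e\in I_e),\qquad \nu_e=C_e^2P(X_e\in I_e). \tag{5}$$

Hence $C_e=\nu_e/\mu_e$ whenever $\mu_e\ne0$. Many pixels may have tiny $\mu_e$. The next theorem shows that enough of them remain visible to determine all filters.

**Theorem 2.** *Consider a channel satisfying (2), with Gaussian input, and suppose $|\mu_{e^*}|\ge\omega>0$. Let $v$ be the ancestor of $e^*$ at level $l\in[L]$. For every $j\in[m_l]$, some pixel $e$ at or below $(j,v)$ satisfies*

$$|\mu_e|\ge|b_{l,j}|\,\omega^9/(128D).$$

The exponent does not depend on the depth.

## 5. Theoretical analysis

**Condition 1 (Separation).** We have $m_1,m_2\le m$, and

- (a) $\sin(a_r,a_{r'})\ge\Delta$ for all $r\ne r'$;
- (b) each $b_2^r$ has at least two entries of absolute value at least $\Delta$.

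Write $\|g\|_2=\{Eg(X)^2\}^{1/2}$.

**Theorem 3.** *Assume (1), (2) and Condition 1. There is an algorithm that, given $m_1,\dots,m_L$, $R$, $\Delta$ and $\varepsilon\in(0,1)$, uses at most*

$$\{DR/(\Delta\varepsilon)\}^{c(m)}$$

*observations and operations, where $c(m)$ depends only on $m$. It returns at most $2R$ channels $\hat f_k$, with filters $\hat b_l^k$, and coefficients $\beta_k$. With probability at least $1-\varepsilon$:*

1. *$\|\beta_0+\sum_k\beta_k\hat f_k-f\|_2\le\varepsilon$;*
2. *for every $r$ with $\operatorname{var}f_r(X)\ge\varepsilon^2$, some $k$ satisfies $\max_l\|\hat b_l^k-b_l^r\|\le\varepsilon$.*

**Remark 1.** Polynomial dependence on $1/\varepsilon$ matters because ReLU layers can shrink the signal geometrically. It also makes (2) harmless: filters of norm at most a constant $M\ge1$ change the scale by at most $M^L\le D^{\log_2M}$.

**Remark 2.** Parts (a) and (b) hold after a small perturbation of any network. Add independent $N(0,\sigma^2)$ noise, $\sigma\le1$, to the entries of the first two layers. A given entry, or the distance of one first-layer filter from the line through another, is then below $t$ with probability at most $t/\sigma$. A filter norm exceeds $M$ with probability at most $(1+m)/M^2$. After renormalization, a union bound gives (a) and (b) with probability $1-\alpha$ and with $1/\Delta$ polynomial in $R$, $1/\sigma$ and $1/\alpha$.

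**Remark 3.** The factor two in $2R$ cannot be removed in general. Take three planar first-layer filters at angles of $120^\circ$, and common positive filters in all other layers. Since $\sum_ra_r=0$ and $t_+-(-t)_+=t$, negating all three leaves $f$ unchanged.

Part (a) cannot simply be dropped. A *correlational query* of tolerance $\tau$ submits a function $q$ with $\|q\|_2\le1$ and receives any number within $\tau$ of $E\{yq(X)\}$. Such averages are the only way in which responses enter gradients of the squared loss. They are also the only use our algorithm makes of the responses.

**Theorem 4.** *There are constants $c,L_0>0$ with the following property. Let $L\ge L_0$, let all $m_l=2$, and let $R=4JL^2+2$ for an integer $2\le J\le e^{cL}$. Consider the networks satisfying (1), (2) and Condition 1(b) with $\Delta=1/2$. A deterministic algorithm that achieves $\|\hat f-f\|_2\le1/R$ on all of them, using $Q$ correlational queries of tolerance $\tau$, must have*

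$$Q\tau^{-2}\ge J^{L-3}-1.$$

*For $R\ge L^3$, this is $D^{\Omega(\log R)}$.*

**Remark 4.** Our sample size exceeds $D$, and we have not optimized $c(m)$. We do not treat correlated pixels, nonlinear links, or layers that mix channels. We do not know whether Condition 1(b) is necessary.

# Supplementary material

Section S1 fixes notation, Section S2 gives the algorithm, Section S3 states the guarantees for its steps, and Section S4 contains all proofs.

## S1. Notation

Put $\Lambda=DR/(\Delta\varepsilon)\ge8$ and $\varepsilon_0=\varepsilon/(2R)$. A quantity is *polynomial* if it is at most $\Lambda^A$, where $A$ depends only on $m$ and on exponents fixed earlier in the argument. Reciprocals of such bounds are *inverse polynomial*. Unsubscripted $c$ and $C$ are positive absolute constants. We count real arithmetic, comparisons, elementary functions and Gaussian draws as single operations.

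We use two standard facts about a Lipschitz function $g$ of a standard Gaussian vector. The Poincaré inequality states that $\operatorname{var}g\le E\|\nabla g\|^2$. If $g$ is 1-Lipschitz, then $P(|g-Eg|>t)\le2e^{-t^2/2}$, and hence $E(g-Eg)^4\le16$.

A *monotone tree function* is computed on a binary tree with one input coordinate at each leaf. Every internal node applies a function that is monotone in each of its two arguments, in a direction that does not depend on the other argument. Splitting each sum into a balanced tree shows that all $F_r$ are monotone tree functions on one known tree. Its depth is

$$H\le\sum_{l\ge3}\lceil\log_2m_l\rceil\le2\log_2N.$$

Centring and truncating the output preserve this property.

## S2. Computation

**Algorithm S1 (Tree regression).** The inputs are copies of $(V,Y)$, a binary tree, and parameters $B,\delta,n_0,n_1$. Process the nodes from the leaves upward, using fresh data each time.

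1. Form a partition $\mathcal P_v$ of the coordinates below $v$. At a leaf, draw $n_1$ values and use these points and the open intervals they delimit. At an internal node with children $v',v''$, use the level sets of $(Z_{v'},Z_{v''})$.
2. From $n_0$ new observations, compute the mean of $Y$ in each cell, using zero for an empty cell. Truncate it to $[-B,B]$ and round it toward zero to a multiple of $\delta$. This defines $Z_v$.

Return $\hat F=Z_{\rm root}$.

**Algorithm S2 (Nonlinear DKN).** The parameters are chosen in the proofs.

1. Take $\rho/2$-nets of the unit spheres of $\mathbb R^{m_1}$ and $\mathbb R^{m_2}$. For each candidate $(a,b)$ in their product, transform the data by (4) and run Algorithm S1. Put $g_{a,b}(X)=\hat F\{U(X_1),\dots,U(X_N)\}$.
2. On fresh data, regress $y$ on $1$ and all $g_{a,b}$, with coefficients in $[-R\sqrt D,R\sqrt D]$. Call the fit $\tilde f$.
3. Estimate each $\|g_{a,b}\|_2$ by simulation. Among the directions $a$ having an estimate above $\varepsilon_0/2$, choose a maximal set with pairwise sines at least $\Delta/2$. Let $\mathcal A$ consist of these vectors and their negatives.
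4. For each $a\in\mathcal A$, apply the procedures of Propositions S2 and S3 to obtain a channel satisfying (2). If a step is undefined, return a channel with last filter zero.
5. On fresh data, regress $y$ on $1$ and these channels, with the same coefficient bounds.

## S3. Additional theorems

**Proposition S1 (Prediction and directions).** *Under the assumptions of Theorem 3, let $\delta\le\min(\Delta,\varepsilon_0)/10$ be inverse polynomial. Steps 1–3 can be run at polynomial cost so that, with probability at least $1-\delta$:*

- *$\tilde f$ is polynomially bounded and $\|\tilde f-f\|_2\le(R+1)\delta$;*
- *$|\mathcal A|\le2R$, and $\mathcal A$ contains a vector within $2\delta$ of $a_r$ whenever $\operatorname{var}f_r\ge\varepsilon_0^2$.*

**Proposition S2 (Gradients).** *Assume (2), and let $h\le1/2$ be inverse polynomial. Suppose $a_r$ is known and $\sin(a_r,a_{r'})\ge\Delta/2$ for $r'\ne r$. Suppose also that $\tilde f$ is polynomially bounded and $E|\tilde f-f|\le h^4$. For a Gaussian image $X$, polynomially many evaluations of $\tilde f$ give every coordinate of $\nabla f_r(X)$ within $48Rh/\Delta$, with probability at least $1-CDh$.*

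**Proposition S3 (Filters).** *For every $A$ there is $A'$ with the following property. Let a channel satisfy (2) and have variance at least $\varepsilon_0^2/4$. Suppose its gradient at a Gaussian image can be estimated coordinatewise within $\Lambda^{-A'}$, with probability at least $1-\Lambda^{-A'}$. Then polynomially many such estimates and operations give all its filters within $\Lambda^{-A}$, with probability at least $1-\Lambda^{-A}$.*

## S4. Proofs

### S4.1. Proofs of lemmas

**Proof of Lemma 1.** Follow the path upward. Inductively, the value carried is $c_0+w\Pi_I(t)$, where $I$ is the interval on which the ReLUs met so far have positive input. A linear step changes $c_0$ and multiplies $w$ by a filter entry. A ReLU gives a function of the same form, with $I$ replaced by $\{t\in I:c_0+wt>0\}$. ∎

**Lemma S1.** *Suppose all filters have norm at most one. Then each $z_v$ is a 1-Lipschitz function of the outputs of any lower layer, and it vanishes when they vanish. Replacing the filters $b_l$ by $b_l'$, also of norm at most one, changes $z_v$ by at most $\|X\|\sum_l\|b_l-b_l'\|$.*

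**Proof.** Layer $l$ applies $I\otimes b_l^{\top}$, of operator norm $\|b_l\|$, followed by a contraction that fixes zero. For the last claim, change one filter at a time. ∎

**Lemma S2.** *Let $\phi$ be 1-Lipschitz, let $\sin(a,a')=s>0$, and let $x^\perp$ be standard Gaussian on $a^\perp$. Then $S(t)=E\phi(\langle a',ta+x^\perp\rangle)$ is smooth and $|S''|\le1/s$.*

**Proof.** Put $c_0=\langle a,a'\rangle$ and let $Z\sim N(0,1)$. Then $S(t)=E\phi(c_0t+sZ)$, so $S''(t)=(c_0^2/s)E\{Z\phi'(c_0t+sZ)\}$. ∎

**Lemma S3.** *Let $V$ have $N$ independent coordinates, and let $F$ be a monotone tree function of depth $H$ with $|F|\le B$. Suppose $EY^2\le\sigma^2$ and $E|E(Y\mid V)-F(V)|\le\delta$. For suitable $n_0,n_1$ polynomial in $N,B,\sigma,1/\delta,1/\alpha$, Algorithm S1 achieves $E|\hat F-F|\le5\cdot4^H\delta$ with probability at least $1-\alpha$.*

**Proof.** Let $V_v$ be the coordinates below $v$, and put $M_v=E(F\mid V_v)$. For two values $x,x'$ of $V_v$, monotonicity makes the sign of $F(x,\cdot)-F(x',\cdot)$ constant. Therefore

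$$E|F(x,V_{-v})-F(x',V_{-v})|=|M_v(x)-M_v(x')|. \tag{S1}$$

Put $d_v=E|Z_v-M_v|$, the expectation being over a new $V$. Let $s_v$ be the $L^1$ distance between the empirical cell means and $E(Y\mid\mathcal P_v)$. The misspecification and the rounding each cost at most $\delta$, so

$$d_v\le E|M_v-E(M_v\mid\mathcal P_v)|+s_v+2\delta. \tag{S2}$$

There are at most $P_0=\max\{2n_1+1,(2B/\delta+1)^2\}$ cells. A cell of probability $p$ has a count $n'$ with $E\{1/\max(n',1)\}\le2/(n_0p)$. By Cauchy–Schwarz, $Es_v\le\sigma(2P_0/n_0)^{1/2}$.

At a leaf, $M_v$ is monotone. Sort the $n_1$ sampled points together with a new point, breaking ties at random. The rank of the new point is uniform, and its cell is a singleton or lies between its neighbours. Summing the oscillation of $M_v$ over the ranks shows that the first term in (S2) has mean at most $4B/(n_1+1)$.

By Markov's inequality, we can choose $n_0,n_1$ so that, with probability $1-\alpha$, all $s_v$ and all these leaf terms are at most $\delta$. Then $d_v\le4\delta$ at leaves.

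At an internal node, resample $V_{v'}$ given $Z_{v'}$ and, independently, $V_{v''}$ given $Z_{v''}$. Denote the copies by tildes. By Jensen's inequality and (S1), changing one child at a time, the first term in (S2) is at most

$$E|M_{v'}(V_{v'})-M_{v'}(\tilde V_{v'})|+E|M_{v''}(V_{v''})-M_{v''}(\tilde V_{v''})|\le2d_{v'}+2d_{v''}.$$

Thus $d_v+\delta\le4\{\max(d_{v'},d_{v''})+\delta\}$. Since $M_{\rm root}=F$, induction completes the proof. ∎

**Lemma S4.** *Assume (1) and (2). Let $\phi_1,\dots,\phi_k$ be computable at polynomial cost, with $k$, $W$, $1/\delta$ and all $E\phi_j^4$ polynomial. At polynomial cost, least squares over $[-W,W]^k$ gives a fit whose $L^2$ distance from $f$ is within $\delta$ of the minimum over that box, with probability at least $1-\delta$.*

**Proof.** By Lemma S1, $|f|\le R\|X\|$, so $y\phi_j$ and $\phi_j\phi_{j'}$ have polynomial variances. Chebyshev's inequality puts all their sample means within any inverse-polynomial $\xi$ of their expectations. Up to a constant term, the empirical and population objectives then differ by at most $(k^2W^2+2kW)\xi$ on the box. Make this at most $\delta^2/4$, and solve the convex quadratic program to accuracy $\delta^2/2$. ∎

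### S4.2. Proofs of theorems

**Proof of Theorem 1.** Given $i$, the coordinates of $V$ are independent copies of $U(X_1)$. Hence $V$ is independent of $i$.

*The matching channel.* Let $\Phi$ be 1-Lipschitz, and let $x$ be a Gaussian block. Put

$$\bar t=\min(t,b_pT),\qquad G(z)=\int_0^{\bar t}\Phi\{(z'+z)_+\}\,dz'.$$

On the support of $K_t$ we have $U(x)=\{b_ps_p+b_q(s_q)_+\}_+$. Integrating over all patches but $x_q$, and then by parts, gives

$$E\{K_t(x)\Phi(U(x))\}=\frac1{b_q}\int\kappa''(z)G(b_qz_+)\,dz=-\int_0^\eta\kappa'(z)G'(b_qz)\,dz.$$

Here $-\kappa'$ is a probability density on $[0,\eta]$. Also $G'$ is 2-Lipschitz and $G'(0)=\Phi(\bar t)-\Phi(0)$. Therefore

$$\big|E\{K_t\Phi(U)\}-\Phi(t)+\Phi(0)\big|\le2\eta+(t-b_pT)_+. \tag{S3}$$

*The other channels.* Suppose $\sin(a,a_{r'})\ge s$. With all other patches fixed, $f_{r'}$ is a 1-Lipschitz function of $\langle a_{r'},x_q\rangle$. By Lemma S2, its expectation against $\kappa''(s_q)/\gamma(s_q)$ equals $\int\kappa S''$, which is at most $2\eta/s$ in absolute value. The remaining factors in (3) have mean absolute value at most $2T/\Delta$. So, whatever the other blocks are,

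$$|E_{X_i}\{K_t(X_i)f_{r'}(X)\}|\le4T\eta/(\Delta s). \tag{S4}$$

*Summation.* We have

$$E(Y\mid V)=\sum_{i=1}^NE\big[f(X)\{K_{V_i}(X_i)-K_{U(X_0')}(X_i)\}\mid V,i\big].$$

Given $(V,i)$, the blocks $X_i,\dots,X_N$ and $X_0'$ remain independent Gaussians, independent of the earlier blocks. Part 1 follows from (S4).

For part 2, first take $\rho=0$, so that $f_r=F_r\{U(X_1),\dots,U(X_N)\}$. Apply (S3) to the $i$th argument of $F_r$. Channel $r$ contributes to the $i$th summand

$$E\{F_r(V)\mid V_1,\dots,V_i\}-E\{F_r(V)\mid V_1,\dots,V_{i-1}\},$$

with $L^1$ error at most $4\eta+2E(U-b_pT)_+$. These differences sum to $F_r(V)-EF_r(V)$. Since $U\le b_p\sum_j(s_j)_+$,

$$E(U-b_pT)_+\le mE(s_1-T/m)_+\le me^{-T^2/(2m^2)}.$$

Together with (S4), this gives the bound $\zeta$.

For general $\rho$, replace the first two filters of channel $r$ by $(a,b)$. By Lemma S1 this changes $f$ by at most $\rho\|X\|$, and so changes $E(Y\mid V)$ by at most $2NK_*\rho\sqrt D$ in $L^1$. ∎

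**Proof of Theorem 2.** By (5), $|C_{e^*}|\ge\omega$ and $P(X_{e^*}\in I_{e^*})\ge\omega$. Every partial product of the entries defining $C_{e^*}$ is then at least $\omega$ in absolute value. Put $\eta_0=\omega^2/2$.

The interval $I_{e^*}$ is independent of $X_{e^*}$, and $\gamma\le0.4$. So, with probability at least $\omega/2$, it contains $X_{e^*}+[-\omega/2,\omega/2]$. While $X_{e^*}$ moves within $I_{e^*}$, the input $z_v$ stays in $I_v$ and moves affinely with absolute slope at least $\omega$. Therefore

$$P\{z_v+[-\eta_0,\eta_0]\subset I_v\}\ge\omega/2. \tag{S5}$$

Let $u=u_{(j,v)}$. Because filters are shared across positions, $u$ has the same law as the output $u^*$ of the child of $v$ containing $e^*$. On $I_{e^*}$, that output is also affine in $X_{e^*}$, with absolute slope at least $\omega$. Hence $P(X_{e^*}\in I_{e^*},\,|u^*-t|\le\eta_0)\le0.4\omega$, and

$$P(|u-t|>\eta_0)\ge\omega/2\quad\text{for every }t. \tag{S6}$$

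Write $z_v=b_{l,j}u+W$, where $(W,I_v)$ is independent of the pixels below $(j,v)$. Define

$$p(t)=P(b_{l,j}t+W\in I_v),\qquad p_0(t)=P\{b_{l,j}t+W+[-\eta_0,\eta_0]\subset I_v\},$$

and let $\Psi$ be a primitive of $p$. We have $p(t')\ge p_0(t)$ whenever $|t'-t|\le\eta_0$. For an independent copy $u'$ of $u$, (S5) and (S6) give

$$E|\Psi(u)-\Psi(u')|\ge\eta_0E[p_0(u)1\{|u-u'|>\eta_0\}]\ge\omega^4/8.$$

Since $p\le1$ and $|\partial_eu|\le1$, the Poincaré inequality yields

$$\omega^8/128\le\operatorname{var}\Psi(u)\le\sum_eE\{p(u)|\partial_eu|\},$$

where the sum runs over the pixels at or below $(j,v)$. By Lemma 1, $\mu_e=w_vb_{l,j}E\{p(u)\partial_eu\}$. Each $\partial_eu$ has constant sign, and $|w_v|\ge\omega$. Taking the largest summand proves the theorem. ∎

**Proof of Proposition S1.** Set $B=36N^2/\delta$ and $\delta'=\delta^2/(40BN^4)$. Apply Theorem 1 with $s=\delta$, choosing the parameters in this order:

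- $T$ such that $2Nme^{-T^2/(2m^2)}=\delta'/8$;
- $\eta$ such that $\zeta\le\delta'/4$;
- $\rho\le\delta/(4\sqrt D)$ such that $2NK_*\rho\sqrt D\le\delta'/4$.

Since $e^{T^2/2}=(16Nm/\delta')^{m^2}$, the quantities $1/\eta$, $K_*$ and $1/\rho$ can all be taken polynomial. So are the number of candidates and $EY^2\le4N^2K_*^2(1+R^2D)$. Run Algorithm S1 with parameters $B,\delta'$. Choose its sample size last, so that Lemma S3 holds simultaneously, with probability $1-\delta/3$, for all candidates that meet its hypothesis.

Fix $r$, and let $(a,b)$ be the net pair nearest to $(a_r,b_2^r)$. If $b$ has no positive entry, Lemma S1 gives $\|f_r\|_2\le\rho\sqrt D\le\delta/4$. Otherwise Condition 1 makes $(a,b)$ a candidate, with $\sin(a,a_{r'})\ge\Delta/2\ge\delta$ for $r'\ne r$.

In the second case, let $F$ be $F_r-EF_r(V)$ truncated to $[-B,B]$. By the fourth-moment bound in Section S1, truncation costs at most $16/B^3\le\delta'/2$ in $L^1$ and $4/B\le\delta/4$ in $L^2$. Theorem 1 therefore verifies the hypothesis of Lemma S3, and

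$$E|\hat F-F|\le5N^4\delta'=\delta^2/(8B).$$

Both functions are bounded by $B$, so their $L^2$ distance is at most $\delta/2$. Adding the truncation and net errors gives

$$\|g_{a,b}-(f_r-Ef_r)\|_2\le\delta. \tag{S7}$$

The same argument with $F=0$, using part 1 of Theorem 1, gives

$$\|g_{a,b}\|_2\le\delta\quad\text{whenever }\sin(a,a_r)\ge\delta\text{ for all }r. \tag{S8}$$

By (S7), some combination allowed in Step 2 is within $R\delta$ of $f$. Lemma S4, with failure probability $\delta/3$, proves the first assertion.

Estimate all norms in Step 3 within $\delta$, again with failure probability $\delta/3$. By (S8), every direction passing the threshold has sine below $\delta$ with some $a_r$. The sine is a metric on lines, so at most one direction is selected for each $r$. By (S7), every channel of variance at least $\varepsilon_0^2$ supplies a direction that passes. Maximality and Condition 1(a) then force a selected direction to have sine below $\delta$ with that $a_r$. It or its negative is within $2\delta$ of $a_r$. ∎

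**Proof of Proposition S2.** Write $a=a_r$. Consider a patch $x$, condition on the rest $X_-$ of the image, and put $z=\langle a,x\rangle$. With $x^\perp$ as in Lemma S2, let $Q(t)=E_{x^\perp}f(ta+x^\perp,X_-)$. Lemmas 1 and S2 give

$$Q=G+S,\qquad G(t)=w\{(t-\alpha)_+-(t-\beta)_+\},\qquad|S''|\le2R/\Delta,$$

where $0\le\alpha\le\beta\le\infty$ depend only on $X_-$. The required gradient is $\nabla_xf_r=G'(z)a$.

If $z\le0$, return zero, which is almost surely correct. Also return zero if $z>1/h$, an event of probability at most $h$. Otherwise put $k_0=\lceil z/h\rceil$ and $t_k=z-kh$ for $0\le k\le k_0+1$. All these points exceed $-1$.

Define $\tilde Q$ from $\tilde f$ as $Q$ was defined from $f$. For $t\ge-1$,

$$\sum_{k\ge0}\gamma(t+kh)\le\gamma(t)\sum_{k\ge0}e^{kh-k^2h^2/2}\le C\gamma(t)/h.$$

Consequently

$$E\sum_k|\tilde Q(t_k)-Q(t_k)|\le(C/h)E|\tilde f-f|\le Ch^3.$$

Estimate $\tilde Q(t_k)$ by simulation. By Markov's and Chebyshev's inequalities, polynomial cost gives estimates $\hat Q(t_k)$ within $h^2$ of $Q(t_k)$ for all $k$, except with probability $Ch$.

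For $1\le k\le k_0$, write $d_k(Q)=Q(t_{k-1})-2Q(t_k)+Q(t_{k+1})$. Then

$$|d_k(\hat Q)-d_k(G)|\le4h^2+2Rh^2/\Delta\le\tau_0:=6Rh^2/\Delta.$$

Estimate $G'(z)$ by

$$h^{-1}\sum_kd_k(\hat Q)\,1\{|d_k(\hat Q)|>\tau_0\}.$$

The function $G$ has at most two kinks, so at most four of the $d_k(G)$ are nonzero. Thresholding removes every other term and leaves an error of at most $2\tau_0$ in each of these four. Since $G$ vanishes on $(-\infty,0]$,

$$\sum_kd_k(G)=G(z)-G(z-h).$$

This equals $hG'(z)$ unless $[z-h,z]$ contains a kink, which has probability at most $h$. The error is thus at most $8\tau_0/h=48Rh/\Delta$. A union bound over the patches finishes the proof. ∎

**Proof of Proposition S3.** Truncate the estimated derivatives to $[-1,1]$. Averaging them and their squares gives $\hat\mu_e$ and $\hat\nu_e$. For $A'$ large enough, all are within any prescribed inverse-polynomial $\xi$ of the values (5), with any prescribed inverse-polynomial failure probability.

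By the Poincaré inequality, $\sum_e|\mu_e|\ge\sum_e\nu_e\ge\varepsilon_0^2/4$. Let $e^*$ maximize $|\hat\mu_e|$. For small $\xi$ we have $|\mu_{e^*}|\ge\omega:=\varepsilon_0^2/(8D)$. Let $v_l$ be the level-$l$ ancestor of $e^*$, and put

$$\theta=\omega^9/(128D),\qquad t_{l,j}=b_{l,j}/b_{l,e_l^*}.$$

Take an inverse-polynomial $\theta_1\le\theta/3$, and require $\xi\le\theta\theta_1/4$.

*Ratios.* For each $(l,j)$, let $e$ maximize $|\hat\mu_e|$ at or below $(j,v_l)$. Retain $(l,j)$ if $|\hat\mu_e|\ge\theta\theta_1/2$. By Theorem 2, every pair with $|b_{l,j}|\ge\theta_1$ is retained.

For a retained pair, $\xi\le|\hat\mu_e|/2$. Thus $|\mu_e|\ge\theta\theta_1/4$, and $|\mu_e|$ is at least a third of the true maximum below $(j,v_l)$. Hence, for $k<l$,

$$0<\theta|b_{l,j}|/3\le|\mu_e|\le|b_{l,j}|\,|b_{k,e_k}|.$$

So every lower pair $(k,e_k)$ is retained as well.

Since $\nu_e\ge\mu_e^2$, the estimates $\hat C_e=\hat\nu_e/\hat\mu_e$ at these pixels and at $e^*$ have the correct sign for small $\xi$. They satisfy $|\log(\hat C_e/C_e)|\le\xi'$, where $\xi'=C\xi/(\theta\theta_1)^2$. The pixels $e$ and $e^*$ agree above layer $l$, so

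$$C_e/C_{e^*}=t_{l,j}\prod_{k<l}t_{k,e_k}.$$

Use this identity to define $\hat t_{l,j}$ for retained pairs, in increasing order of $l$. Set the other $\hat t_{l,j}$ to zero.

The largest logarithmic error $E_l$ among retained pairs of layer $l$ satisfies $E_l\le2\xi'+\sum_{k<l}E_k$. Therefore

$$E_l\le2^l\xi'\le D\xi'.$$

Discarded ratios are at most $\theta_1/\omega$ in absolute value, and $1\le\|t_l\|\le1/\omega$. By choosing $\theta_1$ and then $\xi$, we obtain every $t_l$ to any inverse-polynomial accuracy. For $l<L$, normalizing $\hat t_l$ gives $b_l$ up to sign.

*Signs.* Draw $\lceil\Lambda^{A+1}/\omega\rceil$ new images. Take the first whose estimated derivative at $e^*$ exceeds $\omega/2$ in absolute value. Choose an inverse-polynomial $\lambda$, depending only on $\Lambda$ and $A$, small enough that the following hold for large $A'$, except with probability $\Lambda^{-A}/2$:

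- some drawn image has $X_{e^*}\in I_{e^*}$;
- all derivative estimates are accurate to $\omega/4$;
- every drawn image has $\|X\|\le1/\lambda$, and its $X_{e^*}$ is at distance at least $\lambda$ from the endpoints of $I_{e^*}$.

The selected image then has $X_{e^*}\in I_{e^*}$. Each $z_{v_l}$ with $l<L$ is positive on this interval, with absolute slope at least $\omega$. So $z_{v_l}\ge\lambda\omega$.

For $l=1,\dots,L-1$ in turn, choose the sign of $\hat b_l$ that makes the computed input at $v_l$ positive. By Lemma S1 and induction, each choice is correct once the filter errors sum to less than $\lambda^2\omega$. We fix $\theta_1$, $\xi$ and $A'$ after $\lambda$ to ensure this.

Finally, set

$$\hat b_L=\hat t_L\,\hat C_{e^*}\Big/\prod_{l<L}\hat b_{l,e_l^*},$$

and project it onto the unit ball. The true denominator is at least $\omega$ in absolute value, so this step amplifies the error by only a polynomial factor. ∎

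**Proof of Theorem 3.** Fix $A=4$ and take $A'$ from Proposition S3. Choose an inverse-polynomial $h$ so that the error and the failure probability in Proposition S2 are at most $\Lambda^{-A'}$. Then choose $\delta$ in Proposition S1 so that

$$(R+1+2\sqrt D)\delta\le h^4,\qquad2\delta\sqrt D\le\varepsilon_0/2,\qquad 2\delta\le\Lambda^{-4}.$$

Work on the event of Proposition S1. Suppose $\operatorname{var}f_r\ge\varepsilon_0^2$, and take $a\in\mathcal A$ within $2\delta$ of $a_r$. Replace the first filter of channel $r$ by $a$, giving a channel $f_r'$ and a network $f'$. By Lemma S1,

$$\|\tilde f-f'\|_2\le h^4,\qquad\operatorname{var}f_r'\ge\varepsilon_0^2/4.$$

The sines between $a$ and the other first-layer filters are at least $\Delta/2$. Propositions S2 and S3 therefore apply to $f'$. With failure probability at most $\Lambda^{-4}$, Step 4 returns a channel whose filters are all within $2\Lambda^{-4}$ of those of $f_r$. A union bound over $r$ proves part 2.

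By Lemma S1, each recovered channel is within $2L\sqrt D\,\Lambda^{-4}\le\varepsilon_0$ of the true one in $L^2$. Every remaining true channel is within $\varepsilon_0$ of its mean. Some combination allowed in Step 5 is thus within $R\varepsilon_0=\varepsilon/2$ of $f$, and Lemma S4 with parameter $\varepsilon/2$ proves part 1.

The total failure probability is at most $\delta+R\Lambda^{-4}+\varepsilon/2\le\varepsilon$. The number of exponents chosen does not depend on $L$ or $R$, so the cost is $\Lambda^{c(m)}$. If $|\mathcal A|>2R$, which happens only on the failure event, the algorithm stops and returns zero. ∎

**Proof of Theorem 4.** We adapt the periodic constructions of Song et al. (2017) and Shamir (2018), followed by the usual counting argument for queries (Szörényi, 2009).

*Construction.* Take $b_1=(1,0)$. For $2\le l\le L-2$, take $b_l=(\cos\vartheta_l,\sin\vartheta_l)$, where $\vartheta_l$ is one of $J$ equally spaced points from $\pi/6$ to $\pi/3$. All channels share these filters, and Condition 1(b) holds.

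Fix a node of level $L-1$, and let $S,S'$ be the outputs of its children. They are independent copies of $\sum_iw_i(Z_i)_+$, where $w=\bigotimes_{l=2}^{L-2}b_l$ and the $Z_i$ are independent standard normals. Their mean is

$$\mu=\|w\|_1/\sqrt{2\pi}\ge\{(1+\sqrt3)/2\}^{L-3}/\sqrt{2\pi}\ge4L$$

for large $L$. Also $P(|S-\mu|>L)\le2e^{-L^2/2}$.

Let $\psi$ be the triangular wave with $\psi(t)=t$ on $[-1,1]$ and $\psi(t+2)=-\psi(t)$. Put $M=JL$. Then

$$\psi(t)1\{|t|\le4ML\}=\sum_{r=1}^R\alpha_r(t-s_r)_+,$$

with $|\alpha_r|\le2$, $\sum_r\alpha_r=0$ and $|s_r|\le4ML$. Define

$$h_\vartheta=\sum_r\alpha_r\{MS-(M+s_r/\mu)S'\}_+,\qquad f_\vartheta=h_\vartheta/(6M).$$

The filters in the braces have norms in $[M,3M]$, so $f_\vartheta$ can be written as a network satisfying (2).

For $S'>0$ put $\lambda=M\mu/S'$. Then $h_\vartheta$ is $S'/\mu$ times the truncated wave at $\lambda(S-S')=\lambda S-M\mu$. It vanishes when $S'=0$. If $S$ and $S'$ are both within $L$ of $\mu$, the truncation has no effect. Cauchy–Schwarz therefore shows that $h_\vartheta$ is within $Ce^{-cL^2}$ in $L^2$ of

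$$g_\vartheta=(S'/\mu)\,\psi(\lambda S-M\mu)\,1\{|S'-\mu|\le L\}.$$

On the indicated event, $3/4\le S'/\mu\le5/4$ and $\lambda\ge4M/5$.

*Correlations.* Let $\tilde\vartheta$ differ from $\vartheta$ at layer $l$, and condition on the pixels below the second child. The Fourier series of $\psi$ is absolutely summable and has no constant term. It thus suffices to bound $|E\exp\{\mathrm i\sum_it_i(Z_i)_+\}|$ for

$$t=(\pi/2)(k\lambda w-\tilde k\tilde\lambda\tilde w),\qquad k,\tilde k\in\mathbb Z,\quad k\ne0.$$

The variable $Z_+$ has positive finite variance. Its characteristic function has modulus below one away from zero and tends to $1/2$ at infinity. So $|Ee^{\mathrm isZ_+}|\le e^{-c\min(s^2,1)}$.

Pair the indices that differ only in layer $l$. On pair $p$, the vector $w$ equals $\bar w_pb_l$, where $\sum_p\bar w_p^2=1$ and $\bar w_p\le(\sqrt3/2)^{L-4}\le1/L$. On the same pair, $\tilde w$ is a multiple of $\tilde b_l$. Since $\sin(b_l,\tilde b_l)\ge1/(2J)$, the restriction of $t$ to the pair has norm at least $L\bar w_p/2$. Hence

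$$\sum_i\min(t_i^2,1)\ge L^2/4,\qquad\text{and so}\qquad|Eh_\vartheta h_{\tilde\vartheta}|\le Ce^{-cL^2}.$$

The function $\psi^2$ has mean $1/3$ and an absolutely summable Fourier series. The same estimate with $\tilde k=0$ gives $1/7\le Eh_\vartheta^2\le2$ for large $L$.

*Queries.* If the constant in $J\le e^{cL}$ is small enough, the Gram matrix of the $J^{L-3}$ functions $f_\vartheta$ has operator norm at most one. Their pairwise distances are at least $1/(12M)>2/R$.

For any query, $\sum_\vartheta\{E(qf_\vartheta)\}^2\le1$. The answer zero is therefore valid for all but at most $\tau^{-2}$ of these networks. If $Q\tau^{-2}<J^{L-3}-1$, two networks are consistent with answering zero throughout. No output is within $1/R$ of both.

Finally, $R\ge L^3$ implies $J\ge R^{1/3}/5$, and $D=2^L$. Thus $J^{L-3}=D^{\Omega(\log R)}$. ∎
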